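\documentclass[aps,pre,reprint,floatfix,amsmath,amssymb]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,mathrsfs,booktabs}
\usepackage[bookmarks=false,colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\DeclareMathOperator{\sx}{sx}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{A threshold for recovering a generic distribution from its shared-exclusion information atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
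Shannon's information measures can take identical values on distributions with very different dependency structures. Partial information decomposition (PID) refines these measures into atoms, which raises the question of how much of a distribution the atoms retain. We answer it for the averaged atoms of the shared-exclusion measure of Makkeh, Gutknecht and Wibral. Consider a finite target and $n$ sources with a common finite alphabet size. Let $M$ be the number of atoms and $d$ the number of free parameters of the joint distribution. We prove that exactly $\min(M,d)$ atoms are functionally independent. If $M>d$, the atoms determine every distribution outside a closed null set, uniquely up to renaming the symbols of each variable. If $M<d$, no continuous PID can do so. Only the tie $M=d$ is left undecided. For binary variables three sources suffice, and for byte-valued variables eight. The same results hold for the target-free entropy decomposition. For unequal alphabets we give the exact number of independent atoms and a sufficient condition for recovery. Finally, with sufficiently many sources for the given alphabets, almost every input distribution and channel admit a linear PID goal function for which that channel is a strict local maximum.
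\end{abstract}

\maketitle

\section{Introduction}
How much does a list of information quantities reveal about the system that produced it? If two systems agree in all their shared, unique and synergistic contributions, can they still differ in how their variables depend on each other? And how many of these contributions are independent measurements in the first place? The answers decide what can be learned from a partial information decomposition (PID), and what can be specified by one.

For classical information theory the answers are discouraging. James and Crutchfield~\cite{james2017} exhibited two distributions, one built from pairwise relations and one from three-way relations, that agree in every Shannon entropy and mutual information. They concluded that the study of multivariate dependence needs new measures, and observed that some versions of the PID of Williams and Beer~\cite{williams2010} separate their pair. Separating one pair, however, leaves open whether the same failure recurs for others.

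Research on PID has since concentrated on which axioms a decomposition can satisfy~\cite{liardi2026,matthias2025}. Among the measures proposed, the shared-exclusion measure $I_\cap^{\sx}$ of Makkeh, Gutknecht and Wibral~\cite{makkeh2021}, which builds on work of Finn and Lizier~\cite{finn2018}, is differentiable in the distribution. It has been used to analyze brain activity~\cite{varley2023} and to train neurons~\cite{makkeh2025}. Its authors noticed that the atoms can outnumber the entries of the joint distribution, and asked how independent they can then be~\cite[Sec.~V\,D]{makkeh2021}. They pointed to constraints among the excluded probability masses, but did not count the independent atoms.

We show that this excess of atoms removes the ambiguity of Shannon's measures for almost all distributions. For sources with a common finite alphabet size, the averaged atoms are as independent as the dimension of the simplex allows. As soon as they outnumber its dimension, they determine a generic distribution up to the names of its symbols. Below that point no continuous PID can do so. The original measure of Williams and Beer cannot do so for any number of sources once a source has three symbols.

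The closest earlier results that we know of recover distributions from other kinds of data. Thakor, Chan and Grant~\cite{thakor2016} characterize a distribution by the joint entropies of auxiliary variables, one for each binary partition of the outcomes. Their result needs no genericity, but its data include the entropies of indicators of individual outcomes. Our data are indexed only by collections of the given sources. Zhang~\cite{zhang2025} recovers the unordered list of probabilities from generalized entropies, and that list does not record how several variables are related. In the negative direction, Lyu, Clark and Raviv~\cite{lyu2026} construct two systems with equal atoms and different mutual information. Their atoms are assigned by a recoverability rule on special distributions and are not those of $I_\cap^{\sx}$.

Counting equations does not prove recovery, since a map with more outputs than inputs can still be many-to-one. Our proof uses a special feature of shared exclusions: every node of the redundancy lattice brings logarithms that occur at no other node. We combine this with a theorem of Ax~\cite{ax1971} on the algebraic independence of logarithms.

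Section~\ref{sec:def} defines the problem. Section~\ref{sec:rank} counts the independent atoms, and Section~\ref{sec:main} states the recovery theorems. Section~\ref{sec:discussion} discusses consequences, including one for neural goal functions, and Section~\ref{sec:examples} gives examples. The proofs of the theorems are in the appendices.

\section{\label{sec:def}Definition of the atoms and of generic completeness}
Let the target $T$ and the sources $S_1,\ldots,S_n$ have finite alphabets of sizes $q_0,q_1,\ldots,q_n\ge2$. Write $X$ for the set of joint outcomes $(t,s)$, $\Delta$ for the simplex of distributions on $X$, and $\Delta^\circ$ for its interior. The dimension of $\Delta$ is
\begin{equation}
d=q_0q_1\cdots q_n-1 .
\end{equation}
Let $\cA$ be the set of nonempty antichains of nonempty subsets of $[n]=\{1,\ldots,n\}$. Its size $M$ is the $n$th Dedekind number minus two.

For $\alpha\in\cA$ and a source realization $s$, consider the event
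\begin{equation}
W_\alpha(s)=\bigcup_{\bfa\in\alpha}\ \bigcap_{i\in\bfa}\{S_i=s_i\}.
\end{equation}
The averaged shared information $I_\cap^{\sx}(T:\alpha)$ of~\cite{makkeh2021} is
\begin{equation}\label{eq:I}
I_\alpha(p)=\sum_{t,s}p(t,s)\log\frac{p\big(t,W_\alpha(s)\big)}{p(t)\,p\big(W_\alpha(s)\big)} .
\end{equation}
Terms with $p(t,s)=0$ are omitted, and logarithms are natural. The atoms $\Pi_\alpha$ are defined by $I_\alpha=\sum_{\beta\preceq\alpha}\Pi_\beta$, where $\beta\preceq\alpha$ means that every member of $\alpha$ contains a member of $\beta$. This is an invertible linear change of coordinates, so knowing all $\Pi_\alpha$ is equivalent to knowing all $I_\alpha$.

We also treat the \emph{target-free case}, the decomposition of the joint entropy of the sources given in~\cite{makkeh2021}. There we set $q_0=1$ and replace Eq.~\eqref{eq:I} by
\begin{equation}\label{eq:H}
I_\alpha(p)=-\sum_s p(s)\log p\big(W_\alpha(s)\big).
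\end{equation}
All statements in Sections~\ref{sec:def}--\ref{sec:main} cover both cases.

A \emph{relabeling} permutes the symbols of each variable separately. Relabelings leave the atoms unchanged, so recovery is possible at best up to relabeling. We call a family of functions on $\Delta$ \emph{generically complete} if there is an open set $\Delta^*\subseteq\Delta^\circ$ of full Lebesgue measure with the following property: whenever $p\in\Delta^*$ and $p'\in\Delta$ give the same values to all the functions, $p'$ is a relabeling of $p$. Only $p$ has to be generic. The competitor $p'$ is arbitrary and may lie on the boundary.

\begin{proposition}\label{prop:lower}
A family of fewer than $d$ continuous functions is never generically complete.
\end{proposition}
\begin{proof}
The set $\Delta^*$ would contain a point with pairwise distinct entries. No two points of a small ball around it are relabelings of each other. The functions would therefore inject this ball continuously into a space of lower dimension, which contradicts invariance of domain.
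\end{proof}

\section{\label{sec:rank}The number of independent atoms}
The \emph{rank} of a family $F\subseteq\cA$ is the largest rank on $\Delta^\circ$ of the Jacobian of $(I_\alpha)_{\alpha\in F}$. The $I_\alpha$ are analytic there, so this rank is attained almost everywhere. It is the number of functionally independent members of the family. We call a nonempty $F$ \emph{overcomplete} if $F\setminus\{\alpha\}$ has rank $d$ for every $\alpha\in F$. This is the analog of redundant rigidity in the reconstruction of point configurations from distances~\cite{hendrickson1992}.

One source of dependence is evident. The function $I_\alpha$ involves only the marginal of $T$ and the sources in $\supp\alpha=\bigcup_{\bfa\in\alpha}\bfa$. A family with more members than its marginals have parameters must therefore be dependent. To keep track of this, let $N_k$ be the number of antichains whose support is a given set of size $k$. The first values are~\cite{oeis}
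\begin{equation}\label{eq:N}
N_1,\ldots,N_6=1,\ 2,\ 9,\ 114,\ 6894,\ 7785062 .
\end{equation}
An \emph{up-set} is a family $\cU$ of nonempty subsets of $[n]$ that is closed under taking supersets. The empty family is allowed. Its \emph{surplus} is
\begin{equation}\label{eq:surplus}
w(\cU)=\sum_{\bfb\in\cU}\Big(N_{|\bfb|}-q_0\prod_{i\in\bfb}(q_i-1)\Big).
\end{equation}
The next theorem says that this bookkeeping accounts for all dependence among the atoms (the proof is in Appendix~\ref{apx:rank}).

\begin{theorem}\label{thm:rank}
For arbitrary finite alphabets:
\begin{enumerate}
\item[(i)] The rank of $\cA$ is $\min\{M,\ d+\min_{\cU}w(\cU)\}$, where $\cU$ runs over all up-sets.
\item[(ii)] $\cA$ is overcomplete if and only if $M>d$ and $w(\cU)>0$ for every nonempty up-set $\cU$.
\item[(iii)] No nonzero polynomial in the $M$ atoms vanishes identically on $\Delta^\circ$.
\end{enumerate}
\end{theorem}
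By (iii), the relations that must hold among the averaged atoms when $M>d$ are never polynomial. In particular, no atom is a fixed linear combination of the others.

\section{\label{sec:main}Recovery of the distribution}
\subsection{The recovery theorems}
Rank $d$ means that the atoms distinguish a generic distribution from its close neighbors. It says nothing about distant competitors. Our main result is that overcompleteness excludes these as well.

\begin{theorem}\label{thm:main}
For arbitrary finite alphabets, let $F\subseteq\cA$ be overcomplete and contain the antichains $\{[n]\}$ and $\{\{1\}\},\ldots,\{\{n\}\}$. Then $(I_\alpha)_{\alpha\in F}$ is generically complete. In particular, the atoms are generically complete whenever the inequalities of Theorem~\ref{thm:rank}(ii) hold.
\end{theorem}

When the sources have alphabets of equal size, these inequalities reduce to a single one.

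\begin{theorem}\label{thm:threshold}
Let $q_1=\cdots=q_n=q$, so that $d=q_0q^n-1$.
\begin{enumerate}
\item[(i)] The rank of $\cA$ is $\min(M,d)$.
\item[(ii)] If $M>d$, the shared-exclusion atoms are generically complete.
\item[(iii)] If $M<d$, no decomposition into $M$ continuous atoms is generically complete.
\end{enumerate}
\end{theorem}

Thus, for equal source alphabets and $M\ne d$, the shared-exclusion decomposition is generically complete whenever any continuous PID is. The tie $M=d$ does not occur for $n\le6$. Since $M$ grows faster than any exponential in $n$, part (ii) applies to any fixed $q_0$ and $q$ once $n$ is large enough. Table~\ref{tab:threshold} shows how early this happens.

\begin{table}
\caption{\label{tab:threshold}\textbf{Range of generic completeness.} The last two columns give the largest common alphabet size $q$ for which $M>d$, with a target of the same size and without a target. The values of $M$ follow from~\cite{oeis}.}
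\begin{tabular}{cccc}
\toprule
$n$ & $M$ & With target & Target-free\\
\midrule
2 & 4 & none & 2\\
3 & 18 & 2 & 2\\
4 & 166 & 2 & 3\\
5 & 7579 & 4 & 5\\
6 & 7828352 & 9 & 14\\
7 & $\approx2.415\times10^{12}$ & 35 & 58\\
8 & $\approx5.613\times10^{22}$ & 337 & 697\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the argument}
If recovery failed on a set of positive measure, there would be a local analytic transformation of the simplex that preserves all $I_\alpha$ and is not a relabeling. We rule this out in four steps.

First, such a transformation preserves the derivatives of all orders of the $I_\alpha$ with respect to one another. We show that the probabilities and all \emph{pointwise} shared informations are algebraic functions of these derivatives. Second, Ax's theorem then forces the transformation to act affinely on the pointwise informations. Third, an overdetermined linear system forces it to act linearly on the probabilities. Fourth, unique factorization shows that this linear map is a relabeling.

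Appendix~\ref{apx:main} carries out these steps. Appendix~\ref{apx:count} deduces Theorem~\ref{thm:threshold}.

\section{\label{sec:discussion}Discussion}
We first draw consequences of completeness and compare $I_\cap^{\sx}$ with other measures. We then turn to neural goal functions and to the limits of the results.

\subsection{Direct consequences of completeness}
\paragraph{Other measures are functions of the atoms.}
Suppose the atoms are generically complete. On $\Delta^*$ they then determine every quantity that is invariant under relabeling. This includes the atoms of every other such PID, the common informations, and the capacity of the channel from the sources to the target. In this regime, another invariant measure can present a generic distribution differently, but it cannot separate it from a distribution with the same shared-exclusion atoms.

\paragraph{A small part of the lattice suffices.}
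Suppose $N_n>d$. Choose any $d+1$ antichains of support $[n]$, one of which is $\{[n]\}$, and add the $n$ antichains $\{\{i\}\}$. This family is overcomplete by Eq.~\eqref{eq:rado}, so Theorem~\ref{thm:main} applies to it. For nine binary sources and a binary target, 1033 shared informations thus determine a generic distribution up to relabeling, and with it all of its more than $10^{41}$ atoms.

\subsection{Comparison with other measures}
Having many atoms does not by itself give completeness. The measure of Williams and Beer~\cite{williams2010},
\[
I_{\min}(T:\alpha)=\sum_t p(t)\min_{\bfa\in\alpha}I(T=t:S_\bfa),
\]
also has $M$ atoms. All of them are functions of the distribution of $T$ and of the specific informations $I(T=t:S_\bfa)$. These are $q_02^n-1$ numbers, each continuous on $\Delta^\circ$. If some source has at least three symbols, this is fewer than $d$. The argument of Proposition~\ref{prop:lower} then shows that $I_{\min}$ is not generically complete, however large $n$ is.

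Likewise, the Shannon quantities of $(T,S_1,\ldots,S_n)$ are functions of $2^{n+1}-1$ entropies. They fail to be generically complete as soon as one variable is not binary.

\subsection{Key application: neural goal functions}
Wibral \emph{et al.}~\cite{wibral2017} proposed to specify what a neuron should compute by weighting PID atoms, with the output of the neuron as the target. Makkeh \emph{et al.}~\cite{makkeh2025} implemented this with $I_\cap^{\sx}$. It is natural to ask which computations can be specified in this way.

Completeness gives a first answer. For $p^*\in\Delta^*$, the global maxima of the goal
\[
-\sum_\alpha\big(\Pi_\alpha(p)-\Pi_\alpha(p^*)\big)^2
\]
are exactly the relabelings of $p^*$. The goals used in practice are linear in the atoms, however, and a neuron controls only the channel $p(t\mid s)$. With enough sources, linear goals still reach almost every channel as a local optimum (the proof is in Appendix~\ref{apx:goal}).

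\begin{theorem}\label{thm:goal}
Let $2\le q_0\le q_1\cdots q_n$, and let $e=(q_0-1)q_1\cdots q_n$ be the number of channel parameters. Suppose that $N_n\ge e(e+3)/2$. Then for almost every $p\in\Delta$ there are real weights $\gamma_\alpha$ such that, among channels with input distribution $p(s)$, the channel $p(t\mid s)$ is a strict local maximum of $\sum_\alpha\gamma_\alpha\Pi_\alpha$ with negative definite Hessian.
\end{theorem}
For five binary inputs and a binary output the condition reads $6894\ge560$. For any fixed common source alphabet and fixed target alphabet it holds once $n$ is large enough.

\subsection{Limitations}
The recovery theorems concern exact values of the atoms and alphabets of known size. They provide neither an efficient inversion algorithm nor a uniform bound on the effect of estimation errors. We do not describe the exceptional set explicitly, and we make no recovery claim for distributions on the boundary, such as deterministic gates. When $\cA$ has rank $d$ but is not overcomplete, as in the tie $M=d$, we obtain only local uniqueness.

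\section{\label{sec:examples}Examples}
\subsection{Two bits without a target}
Here $d=3$ and $M=4$. Three of the $I_\alpha$ are the entropies $H(S_1)$, $H(S_2)$ and $H(S_1,S_2)$. Fix two nonuniform, nondegenerate marginals. The joint entropy is a strictly concave function of the covariance, with its maximum at zero. A distribution with small positive covariance therefore shares all three entropies with one of negative covariance, and the two are not relabelings of each other. So $d$ independent functions need not be complete. By Theorem~\ref{thm:threshold}, the single additional number
\[
I_{\{1\}\{2\}}=-\sum_{s_1,s_2}p(s_1,s_2)\log\big[1-p(1-s_1,1-s_2)\big]
\]
removes the ambiguity almost everywhere.

\subsection{Three binary sources and a binary target}
Here $d=15$ and $M=18$. Subsets of size one, two and three contribute $-1$, $0$ and $7$ to the surplus. Every nonempty up-set contains $\{1,2,3\}$, so its surplus is at least $4$. The 18 atoms thus determine a generic distribution up to the 16 ways of flipping the four variables.

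\subsection{One large source alphabet}
Let $n=5$ and $q_1=236$, and let the other sources and the target be binary. Then $d=7551<M=7579$. The up-set of all subsets containing $1$ has surplus $7413-7520=-107$, so the rank is at most $7444<d$. Generic level sets of the atoms then have positive dimension. For unequal alphabets, the condition $M>d$ alone is therefore not sufficient.

\subsection{An independent target}
If $T$ is independent of the sources, every term in Eq.~\eqref{eq:I} vanishes, whatever the distribution of the sources is. The restriction to generic distributions in Theorem~\ref{thm:main} therefore cannot be dropped.

\appendix

\section{\label{apx:rank}Independent atoms: supporting proofs}
\subsection{Notation}
For $\alpha\in\cA$, let $X_\alpha$ be the set of values $z=(t,(s_i)_{i\in\supp\alpha})$. We regard each $z$ as an event in $X$, called a \emph{cell}. For a vector $y$ indexed by $X$ and an event $E$, let $y(E)$ be the sum of the entries of $y$ over $E$. For a vector $h_\alpha$ indexed by $X_\alpha$, put
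\[
\langle y,h_\alpha\rangle=\sum_{z\in X_\alpha}y(z)\,h_{\alpha,z}.
\]

Let $x$ be the vector of coordinate functions on $\Delta^\circ$, so that $x(X)=1$. The ring $\RR[x]$ is a polynomial ring in $d$ variables, and $\RR(x)$ is its fraction field. We use two elementary facts.
\begin{enumerate}
\item[(F1)] For each $\alpha$, the functions $x(z)$ with $z\in X_\alpha$ are linearly independent over $\RR$ on every nonempty open set.
\item[(F2)] The functions $x(E)$ with $\emptyset\ne E\ne X$ are irreducible in $\RR[x]$, and no two of them are proportional.
\end{enumerate}
Both follow because a linear form that vanishes on an open part of the hyperplane $x(X)=1$ is zero.

For $z=(t,s)\in X_\alpha$ put $C_{\alpha,z}=\{T=t\}\cap W_\alpha(s)$ and
\begin{equation}\label{eq:m}
m_{\alpha,z}=\frac{x(C_{\alpha,z})}{x(T=t)\,x(W_\alpha(s))},\qquad \eta_{\alpha,z}=\log m_{\alpha,z}.
\end{equation}
In the target-free case, put $C_{\alpha,z}=W_\alpha(s)$ and $m_{\alpha,z}=1/x(C_{\alpha,z})$ instead. The $\eta_{\alpha,z}$ are the pointwise shared informations. In both cases
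\begin{equation}\label{eq:pairing}
I_\alpha=\langle x,\eta_\alpha\rangle .
\end{equation}

\subsection{Independence of the logarithms}
\begin{lemma}\label{lem:private}
The irreducible factor $x(C_{\alpha,z})$ occurs in $m_{\alpha,z}$ with exponent $1$ (with exponent $-1$ in the target-free case), and it occurs in no other $m_{\beta,v}$. Hence the $\eta_{\alpha,z}$ are linearly independent over $\QQ$ modulo constants, on every nonempty open subset of $\Delta^\circ$.
\end{lemma}
\begin{proof}
View $W=W_\alpha(s)$ as a set of source outcomes. It contains $s$, and it omits every outcome that differs from $s$ in all coordinates. We show that $W$ determines $\alpha$ and the $s_i$ with $i\in\supp\alpha$.

An \emph{$i$-line} is a set of outcomes obtained by fixing all coordinates except the $i$th. It meets $W$ in nothing, in the whole line, or in its one point with $i$th coordinate $s_i$. If $i\notin\supp\alpha$, the last case never occurs. If $i\in\bfa\in\alpha$, it occurs for the line through an outcome that agrees with $s$ exactly on $\bfa$, because $\bfa\setminus\{i\}$ contains no member of $\alpha$. Since $q_i\ge2$, the set $W$ thus determines $\supp\alpha$ and the values of $s$ on it. The members of $\alpha$ are then the minimal subsets of $\supp\alpha$ on which agreement with $s$ guarantees membership in $W$.

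It follows that the $C_{\alpha,z}$ are pairwise distinct, nonempty and proper. If $q_0\ge2$, each is a proper subset of one event $\{T=t\}$, so it differs from all events in the denominators of Eq.~\eqref{eq:m}. Fact (F2) gives the first claim. By unique factorization, no nontrivial product of integer powers of the $m_{\alpha,z}$ is constant, which is the second claim.
\end{proof}

\begin{theorem}[Ax, Theorem~3 of~\cite{ax1971}]\label{thm:ax}
Let $L$ be a field of characteristic zero with derivations $\partial_1,\ldots,\partial_d$, and let $C$ be their common field of constants. Let $y_j,u_j\in L\setminus\{0\}$, $1\le j\le N$, satisfy $\partial_iy_j=\partial_iu_j/u_j$ for all $i,j$. If the $y_j$ are linearly independent over $\QQ$ modulo $C$, then
\[
\trdeg_C C(y,u)\ge N+\rank(\partial_iy_j).
\]
\end{theorem}

For a connected open set $U\subseteq\Delta^\circ$, let $\mathcal O(U)$ be the fraction field of the ring of real analytic functions on $U$. With the $d$ coordinate derivatives, its field of constants is $\RR$.

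\begin{lemma}\label{lem:ax}
Let $u_1,\ldots,u_N$ be positive analytic functions on $U$ whose logarithms are linearly independent over $\QQ$ modulo $\RR$. Then $\trdeg_\RR\RR(x,u,\log u)\ge d+N$.
\end{lemma}
\begin{proof}
Let $r=\rank(\partial_i\log u_j)$ and $L_0=\RR(u,\log u)$. Theorem~\ref{thm:ax} gives $\trdeg_\RR L_0\ge N+r$. There are $d-r$ independent $\mathcal O(U)$-linear combinations of the $\partial_i$ that vanish on $L_0$. They remain independent on $L_0(x)$, since each is determined by its values on $x$. In characteristic zero, the number of independent derivations of an extension is at most its transcendence degree. So $\trdeg_{L_0}L_0(x)\ge d-r$.
\end{proof}

Take $u=(m_{\alpha,z})$, whose entries lie in $\RR(x)$. Lemmas~\ref{lem:private} and~\ref{lem:ax} show that
\begin{equation}\label{eq:indep}
\text{the $\eta_{\alpha,z}$ are algebraically independent over $\RR(x)$.}
\end{equation}

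\subsection{The Jacobian}
Let $\xi$ be a tangent vector, so that $\xi(X)=0$. Every event in Eq.~\eqref{eq:m} is a union of cells of $X_\alpha$. Differentiating Eq.~\eqref{eq:pairing} therefore gives
\begin{equation}\label{eq:grad}
\partial_\xi I_\alpha=\langle\xi,g_\alpha\rangle,\qquad g_\alpha=\eta_\alpha+b_\alpha,
\end{equation}
where $b_\alpha$ has entries in $\RR(x)$. By Eq.~\eqref{eq:indep}, the $g_{\alpha,z}$ are algebraically independent over $\RR(x)$.

Hence the rank of $F$ equals the rank of the linear forms $\xi\mapsto\langle\xi,h_\alpha\rangle$, $\alpha\in F$, on the space $\{\xi(X)=0\}$, where the $h_{\alpha,z}$ are indeterminates. This is also the largest rank obtainable by substituting real numbers for the $h_{\alpha,z}$.

Let $V_\alpha$ be the space of real functions on $X$ that are constant on each cell of $X_\alpha$, taken modulo constant functions. Rado's theorem in its defect form~\cite{rado1942,lovasz1977} states that, for any finite family of subspaces $V_\alpha$, the largest rank of a choice of vectors $v_\alpha\in V_\alpha$ is the minimum on the right of
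\begin{equation}\label{eq:rado}
\rank F=\min_{G\subseteq F}\Big(|F\setminus G|+\dim\sum_{\alpha\in G}V_\alpha\Big).
\end{equation}
This proves Eq.~\eqref{eq:rado}. Applying it to each $F\setminus\{\alpha\}$, we see that $F$ is overcomplete if and only if the expression in parentheses exceeds $d$ for every proper subset $G$ of $F$.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Take $F=\cA$ in Eq.~\eqref{eq:rado}. The choice $G=\emptyset$ gives $M$. For $G\ne\emptyset$, let $\cU$ be the up-set of those $\bfb$ that lie in no $\supp\alpha$ with $\alpha\in G$. Split the functions of each $S_i$ into the constants and a complement of dimension $q_i-1$. The resulting tensor decomposition of $\RR^X$ gives
\[
\dim\sum_{\alpha\in G}V_\alpha=d-\sum_{\bfb\in\cU}q_0\prod_{i\in\bfb}(q_i-1).
\]
For a given $\cU$, the largest such $G$ is $\{\alpha:\supp\alpha\notin\cU\}$, and for it the expression in Eq.~\eqref{eq:rado} equals $d+w(\cU)$. Every up-set arises in this way except the family $\cU_1$ of all nonempty subsets. For that family,
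\begin{equation}\label{eq:all}
w(\cU_1)=M-d+q_0-1\ge M-d,
\end{equation}
so including it changes neither the minimum in (i) nor the criterion in (ii). This proves (i). A proper subset $G$ with $\cU=\emptyset$ automatically gives more than $d$, and (ii) follows.

By Eq.~\eqref{eq:pairing}, the $I_\alpha$ are nonzero linear forms over $\RR(x)$ in disjoint sets of the variables in Eq.~\eqref{eq:indep}. So they are algebraically independent, and so are the atoms. This proves (iii).
\end{proof}

\section{\label{apx:main}Recovery: supporting proofs}
Throughout this appendix $F$ satisfies the assumptions of Theorem~\ref{thm:main}. Put $\cJ=\{(\alpha,z):\alpha\in F,\ z\in X_\alpha\}$ and $\eta=(\eta_j)_{j\in\cJ}$. Since $|F|>d\ge1$, we have $n\ge2$.

\subsection{An overdetermined linear system}
\begin{lemma}\label{lem:system}
Let $k\supseteq\RR$ be a field, and let $h=(h_j)_{j\in\cJ}$ be algebraically independent over $k$. Let $y$ be a vector indexed by $X$ with entries in an extension of $k(h)$. Suppose that $y(X)\in k$ and
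\[
\langle y,h_\alpha\rangle=f_\alpha(h)\qquad(\alpha\in F),
\]
where each $f_\alpha\in k[h]$ has degree at most one. Then all entries of $y$ lie in $k$.
\end{lemma}
\begin{proof}
Fix $\alpha\in F$. Since $F\setminus\{\alpha\}$ has rank $d$, the equations for $F\setminus\{\alpha\}$ together with the value of $y(X)$ form a system of full column rank. Its coefficient matrix does not involve $h_\alpha$. By Cramer's rule, each entry of $y$ is a rational function of $h$ whose reduced denominator does not involve $h_\alpha$. This holds for every $\alpha$, so the entries of $y$ are polynomials in $h$.

Suppose that their largest degree is $r\ge1$, and let $y^{(r)}\ne0$ be the homogeneous part of $y$ of degree $r$. Comparing terms of degree $r$ in $y(X)$ gives $y^{(r)}(X)=0$. Comparing terms of degree $r+1$ in the other equations gives $\langle y^{(r)},h_\alpha\rangle=0$ for all $\alpha$. Full column rank forces $y^{(r)}=0$, a contradiction.
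\end{proof}

\subsection{Pointwise values from averaged values}
Let $K=\RR(x,\eta)\subseteq\mathcal O(\Delta^\circ)$. By Eq.~\eqref{eq:indep}, it is a purely transcendental extension of $\RR$ of degree $d+|\cJ|$. It is closed under the coordinate derivatives $\partial_1,\ldots,\partial_d$ of functions on $\Delta^\circ$. We call the $K$-linear combinations of these derivatives \emph{horizontal}.

Choose $B\subseteq F$ of size $d$ and rank $d$. The functions $I_B=(I_\beta)_{\beta\in B}$ are local coordinates almost everywhere. Let $D_\beta=\partial/\partial I_\beta$, $\beta\in B$, be the corresponding partial derivatives. The Jacobian of $I_B$ has entries in $K$, so the $D_\beta$ form a $K$-basis of the horizontal derivations. Let $K_0\subseteq K$ be the field generated over $\RR$ by the $I_\alpha$, $\alpha\in F$, and all their iterated derivatives under the $D_\beta$.

\begin{lemma}\label{lem:jets}
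$K$ is algebraic over $K_0$.
\end{lemma}
\begin{proof}
Let $\delta_j$ be the formal derivative on $K$ with respect to $\eta_j$, which fixes $\RR(x)$ and the other entries of $\eta$ as constants. Evaluating on $x$ and $\eta$ shows that $\delta_j$ commutes with each $\partial_i$. It also shows that every derivation $\theta$ of $K$ over $\RR$ has a unique expression
\[
\theta=\partial_\xi+\sum_{j\in\cJ}u_j(\theta)\,\delta_j ,
\]
with $\partial_\xi$ horizontal and $u(\theta)\in K^{\cJ}$. If $D$ is horizontal, so are $[D,\partial_\xi]$ and $[D,\delta_j]$. Therefore
\begin{equation}\label{eq:bracket}
u([D,\theta])=D\,u(\theta).
\end{equation}

Suppose that $K$ is not algebraic over $K_0$. Then the $K$-vector space $\mathscr D$ of derivations of $K$ that vanish on $K_0$ is nonzero. A horizontal derivation that annihilates $I_B$ is zero, so $u$ is injective on $\mathscr D$. Each $D_\beta$ maps $K_0$ into itself, so $[D_\beta,\mathscr D]\subseteq\mathscr D$. By Eq.~\eqref{eq:bracket}, the nonzero subspace $u(\mathscr D)\subseteq K^{\cJ}$ is stable under all $D_\beta$, and hence under all $\partial_i$.

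We now use a standard argument from differential algebra. Choose a nonzero $c\in u(\mathscr D)$ with as few nonzero entries as possible, and scale one of them to $1$. Each $\partial_ic$ lies in $u(\mathscr D)$ and has fewer nonzero entries, so it vanishes. Thus $c\in\RR^{\cJ}$.

Let $\theta=\partial_\xi+\sum_jc_j\delta_j$ be the corresponding element of $\mathscr D$. By Eqs.~\eqref{eq:pairing} and~\eqref{eq:grad},
\begin{equation}\label{eq:theta}
0=\theta I_\alpha=\langle\xi,g_\alpha\rangle+\langle x,c_\alpha\rangle\qquad(\alpha\in F),
\end{equation}
and $\xi(X)=0$. Lemma~\ref{lem:system}, with $k=\RR(x)$ and $h=g$, shows that $\xi$ has entries in $\RR(x)$. So Eq.~\eqref{eq:theta} is a polynomial identity in $g$ over $\RR(x)$, and its constant term gives $\langle x,c_\alpha\rangle=0$. By (F1) we get $c=0$, a contradiction.
\end{proof}

\subsection{Transformations that preserve the shared informations}
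\begin{proposition}\label{prop:rigid}
Let $U\subseteq\Delta^\circ$ be nonempty, open and connected. Let $\varphi$ be an analytic diffeomorphism from $U$ onto an open subset of $\Delta^\circ$ such that $I_\alpha\circ\varphi=I_\alpha$ for all $\alpha\in F$. Then $\varphi$ is the restriction of a relabeling.
\end{proposition}
\begin{proof}
We work in $\mathcal O(U)$ and write $x'=x\circ\varphi$ and $\eta'=\eta\circ\varphi$. Since $\varphi(U)$ is open, fact (F1) holds for $x'$, and the entries of $\eta'$ are linearly independent over $\QQ$ modulo constants.

\emph{Step 1: the field $\RR(x,x',\eta,\eta')$ has transcendence degree $d+|\cJ|$.}
Consider the two embeddings $f\mapsto f|_U$ and $f\mapsto f\circ\varphi$ of $K$ into $\mathcal O(U)$. In the local coordinates $I_B$ the map $\varphi$ is the identity, so $(D_\beta f)\circ\varphi=D_\beta(f\circ\varphi)$. The embeddings agree on the $I_\alpha$, and hence on all of $K_0$. By Lemma~\ref{lem:jets}, both $\RR(x,\eta)$ and $\RR(x',\eta')$ are algebraic over this common copy of $K_0$. The field they generate thus has the same transcendence degree as $K$.

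\emph{Step 2: the pointwise informations transform affinely.}
Suppose that some $\eta'_j$ is not a rational linear combination of the entries of $\eta$ plus a constant. Apply Lemma~\ref{lem:ax} to the functions $m_l(x)$, $l\in\cJ$, together with $m_j(x')$. It gives transcendence degree at least $d+|\cJ|+1$, contrary to Step~1. Hence
\begin{equation}\label{eq:affine}
\eta'=Q\eta+c
\end{equation}
for a square matrix $Q$ over $\QQ$ and a real vector $c$. The matrix $Q$ is invertible, because the entries of $\eta'$ are linearly independent over $\QQ$ modulo constants.

\emph{Step 3: the probabilities transform linearly.}
By Eqs.~\eqref{eq:indep} and~\eqref{eq:affine}, the entries of $\eta'$ are algebraically independent over $\RR(x)$. We have $x'(X)=1$, and the hypothesis reads
\begin{equation}\label{eq:same}
\langle x',\eta'_\alpha\rangle=\langle x,\eta_\alpha\rangle\qquad(\alpha\in F).
\end{equation}
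The right side has degree at most one in $\eta'$ over $\RR(x)$. Lemma~\ref{lem:system}, with $k=\RR(x)$ and $h=\eta'$, shows that $x'$ has entries in $\RR(x)$.

After substituting Eq.~\eqref{eq:affine}, Eq.~\eqref{eq:same} is therefore a polynomial identity in $\eta$ over $\RR(x)$. Its constant term gives $\langle x',c_\alpha\rangle=0$. The coefficient of $\eta_{\beta,v}$ gives
\[
\sum_{z\in X_\alpha}x'(z)\,Q_{(\alpha,z),(\beta,v)}=
\begin{cases}x(v)&\text{if }\beta=\alpha,\\ 0&\text{if }\beta\ne\alpha.\end{cases}
\]
By (F1) for $x'$, we conclude that $c=0$ and that $Q$ is block diagonal. Its blocks $Q^\alpha$ are invertible and satisfy
\begin{equation}\label{eq:linear}
x(v)=\sum_{z\in X_\alpha}x'(z)\,Q^\alpha_{zv}\qquad(v\in X_\alpha).
\end{equation}
Summing over $v$ and using (F1) again shows that each row of $Q^\alpha$ sums to $1$. For $\alpha=\{[n]\}$ the cells are the points of $X$. So Eq.~\eqref{eq:linear} shows that $\varphi$ is the restriction of an invertible linear map that preserves the hyperplane $x(X)=1$.

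\emph{Step 4: the linear map is a relabeling.}
Exponentiating Eq.~\eqref{eq:affine} gives
\begin{equation}\label{eq:factor}
m_{\alpha,z}(x')=\prod_{v\in X_\alpha}m_{\alpha,v}(x)^{Q^\alpha_{zv}} .
\end{equation}
After raising both sides to a common denominator of the exponents, this is an identity in $\RR(x)$. We may thus compare the exponents of irreducible factors. By Step~3, fact (F2) also holds for the functions $x'(E)$ as elements of $\RR[x]$.

Let $q_0\ge2$. The left side of Eq.~\eqref{eq:factor} then has three distinct irreducible factors, with exponents $1,-1,-1$. By Lemma~\ref{lem:private}, the exponent of $x(C_{\alpha,v})$ on the right is $Q^\alpha_{zv}$. So each row of $Q^\alpha$ has entries in $\{-1,0,1\}$, and at most one entry equals $1$. As the row sums to $1$, it is a standard unit vector. In the target-free case the left side has a single factor, with exponent $-1$, and $x(C_{\alpha,v})$ has exponent $-Q^\alpha_{zv}$ on the right. The same conclusion follows.

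Each $Q^\alpha$ is thus a permutation matrix. Taking $\alpha=\{[n]\}$ yields a permutation $\sigma$ of $X$ with $x'(E)=x(\sigma E)$ for all events $E$.

Now take $\alpha=\{\{i\}\}$, for which $W_\alpha(s)=\{S_i=s_i\}$. Equation~\eqref{eq:factor} says that $m_{\alpha,z}(x')=m_{\alpha,v}(x)$ for some cell $v$. In the target-free case, this means that $\sigma$ maps each level set of $S_i$ to a level set of $S_i$. If $q_0\ge2$, comparing denominators shows that one of $\sigma\{T=t\}$ and $\sigma\{S_i=s_i\}$ is a level set of $T$ and the other is a level set of $S_i$. Apply this with $i=1$ and $i=2$. No event is a level set of two different variables, so $\sigma\{T=t\}$ is a level set of $T$. It follows that $\sigma\{S_i=s_i\}$ is a level set of $S_i$ for every $i$.

In both cases $\sigma$ permutes the level sets of each variable, so it is a relabeling.
\end{proof}

\subsection{Passing to almost all distributions}
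\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal E$ be the set of $p\in\Delta^\circ$ for which some $p'\in\Delta$, not a relabeling of $p$, has the same values $I_\alpha$ for all $\alpha\in F$. We first show that $\mathcal E$ is a null set.

Let $R\subseteq\Delta^\circ$ be the open set on which the Jacobian of $I_B$ is invertible. Its complement is null, being the zero set of a nonzero analytic function. Put $Z=I_B(\Delta\setminus R)\subseteq\RR^d$. The critical values of $I_B$ on $\Delta^\circ$ form a null set by Sard's theorem. The image of each proper face is also null, because $I_B$ is analytic on its relative interior, which has dimension below $d$. So $Z$ is null. Since $I_B$ is a local diffeomorphism on $R$, the set $R\cap I_B^{-1}(Z)$ is null too.

It remains to consider $p\in R$ with $I_B(p)\notin Z$. Every competitor $p'$ of such a point lies in $R$. Cover $R$ by countably many open sets $R_a$ on each of which $I_B$ is an analytic diffeomorphism onto its image. Then $p'=\varphi(p)$, where $\varphi$ is the restriction of some $(I_B|_{R_b})^{-1}\circ I_B|_{R_a}$ to a connected component $U$ of its domain. There are countably many such maps $\varphi$.

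If $I_\alpha\circ\varphi=I_\alpha$ on $U$ for all $\alpha\in F$, then $\varphi$ is a relabeling by Proposition~\ref{prop:rigid} and contributes nothing to $\mathcal E$. Otherwise these analytic equations hold simultaneously only on a null subset of $U$. Hence $\mathcal E$ is null.

Finally, $\mathcal E$ is first-order definable in the real field with exponentiation, which is o-minimal by Wilkie's theorem~\cite{wilkie1996}. In such a structure, a definable subset of $\RR^d$ with empty interior has dimension below $d$, and so does its closure~\cite[Chap.~4]{dries1998}. The closure of $\mathcal E$ is thus a finite union of cells of dimension below $d$, and is null. We take $\Delta^*=\Delta^\circ\setminus\overline{\mathcal E}$.
\end{proof}

\section{\label{apx:count}Equal source alphabets}
\begin{lemma}\label{lem:growth}
For all $k\ge1$, $N_{k+1}^{\,k}>N_k^{\,k+1}$.
\end{lemma}
\begin{proof}
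For $k\le5$ this follows from Eq.~\eqref{eq:N}. Put $c_k=\binom{k}{\lceil k/2\rceil}$. By Hansel's bound~\cite{hansel1966}, there are at most $3^{c_k}$ antichains of subsets of $[k]$, so $N_k\le3^{c_k}$.

For $k\ge3$ we also have $N_k\ge2^{c_k-1}$. Indeed, every family of subsets of size $\lceil k/2\rceil$ is an antichain. If such a family does not cover some element $i$, then the complementary family contains all subsets of that size through $i$, and these cover $[k]$.

It therefore suffices to show that $k(c_{k+1}-1)>(k+1)\log_2N_k$. For $k=6$ we have $N_6<2^{23}$ and $6\cdot34>7\cdot23$. For $k=7$ we have $7\cdot69>8\cdot35\log_23$. For $k\ge8$ we use $c_{k+1}\ge2c_k(k+1)/(k+2)$ to get
\[
\frac{k(c_{k+1}-1)}{(k+1)c_k}\ge\frac{2k}{k+2}-\frac1{c_k}\ge\frac85-\frac1{70}>\log_23 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Put
\[
w_k=N_k-q_0(q-1)^k,\qquad \tau_j=\sum_{k=j}^n\binom nk w_k .
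\]
If $w_k\ge0$, then $N_k^{1/k}\ge q-1$, and Lemma~\ref{lem:growth} gives
\[
N_{k+1}>N_k(q-1)\ge q_0(q-1)^{k+1}.
\]
So $w_k\ge0$ implies $w_{k+1}>0$.

Fix $1\le j\le n$. If $w_j>0$, all later terms are positive, and $\tau_j>0$. If $w_j\le0$, all earlier terms are negative, and $\tau_j\ge\tau_1\ge M-d$ by Eq.~\eqref{eq:all}. Thus $\tau_j\ge\min(0,M-d)$ in every case, and $\tau_j>0$ if $M>d$.

Let $\cU$ be a nonempty up-set, and let $\rho_k$ be the fraction of the subsets of size $k$ that belong to it. Adding a uniformly chosen new element to a uniform subset of size $k$ gives a uniform subset of size $k+1$. Hence $0=\rho_0\le\rho_1\le\cdots\le\rho_n=1$, and
\[
w(\cU)=\sum_{j=1}^n(\rho_j-\rho_{j-1})\,\tau_j
\]
is a convex combination of the $\tau_j$.

The empty up-set has surplus zero, so Theorem~\ref{thm:rank}(i) now gives (i). If $M>d$, then $\cA$ is overcomplete by Theorem~\ref{thm:rank}(ii), and Theorem~\ref{thm:main} gives (ii). Part (iii) is Proposition~\ref{prop:lower}.
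\end{proof}

\section{\label{apx:goal}Linear goal functions}
\begin{proof}[Proof of Theorem~\ref{thm:goal}]
The directions that change only the channel form the space
\[
\mathcal T=\Big\{\xi:\sum_t\xi(t,s)=0\text{ for all }s\Big\},
\]
which has dimension $e$. All gradients and Hessians below are restricted to $\mathcal T$ and written in a fixed real basis. Let $F$ consist of the $N_n$ antichains with support $[n]$.

The second derivatives of Eq.~\eqref{eq:pairing} contain no logarithms. The Hessians of the $I_\alpha$, $\alpha\in F$, are thus symmetric $e\times e$ matrices over $\RR(x)$. They satisfy at least $N_n-e(e+1)/2\ge e$ independent linear relations over $\RR(x)$. After clearing denominators, we collect $e$ such relations as the rows of an $e\times N_n$ polynomial matrix $A(x)$ of rank $e$.

Let $G$ be the $N_n\times e$ matrix of the gradients of these $I_\alpha$. By Eq.~\eqref{eq:grad}, the entries of its row $\alpha$ are independent real linear forms in $g_\alpha$, so all entries of $G$ are algebraically independent over $\RR(x)$. As a polynomial in these entries, $\det(AG)$ is nonzero, since it equals $1$ at a right inverse of $A$. It is therefore a nonzero analytic function on $\Delta^\circ$.

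Fix $p\in\Delta^\circ$ at which $\det(AG)\ne0$ and the matrix $(p(t,s))_{t,s}$ has rank $q_0$. Almost every $p$ qualifies, because $q_0\le q_1\cdots q_n$. Choose a real vector $\kappa$ in the row space of $A(p)$ such that $\kappa G(p)$ is the gradient at $p$ of the mutual information $I_{\{[n]\}}=I(T:S_1,\ldots,S_n)$. The goal
\[
\Gamma=\sum_{\alpha\in F}\kappa_\alpha I_\alpha-I_{\{[n]\}}
\]
is linear in the atoms. Its gradient vanishes at $p$, and its Hessian there is that of $-I_{\{[n]\}}$, namely
\[
\xi\ \mapsto\ -\sum_t\Bigg(\sum_s\frac{\xi(t,s)^2}{p(t,s)}-\frac{\big(\sum_s\xi(t,s)\big)^2}{p(t)}\Bigg).
\]
By the Cauchy--Schwarz inequality this is at most zero, with equality only if $\xi(t,s)=\lambda(t)p(t,s)$ for some function $\lambda$. For $\xi\in\mathcal T$ this gives $\sum_t\lambda(t)p(t,s)=0$ for all $s$, and the rank condition forces $\lambda=0$. So the Hessian is negative definite on $\mathcal T$.
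\end{proof}

\begin{thebibliography}{99}
\bibitem{james2017} R.~G. James and J.~P. Crutchfield, Multivariate dependence beyond Shannon information, Entropy \textbf{19}, 531 (2017).
\bibitem{williams2010} P.~L. Williams and R.~D. Beer, Nonnegative decomposition of multivariate information, arXiv:1004.2515.
\bibitem{liardi2026} A.~Liardi, K.~J.~A. Down, G.~Blackburne, M.~Neri, and P.~A.~M. Mediano, The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures, arXiv:2603.06678.
\bibitem{matthias2025} P.~H. Matthias, A.~Makkeh, M.~Wibral, and A.~J. Gutknecht, Novel inconsistency results for partial information decomposition, arXiv:2512.16662.
\bibitem{makkeh2021} A.~Makkeh, A.~J. Gutknecht, and M.~Wibral, Introducing a differentiable measure of pointwise shared information, Phys. Rev. E \textbf{103}, 032149 (2021); arXiv:2002.03356.
\bibitem{finn2018} C.~Finn and J.~T. Lizier, Pointwise partial information decomposition using the specificity and ambiguity lattices, Entropy \textbf{20}, 297 (2018).
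\bibitem{varley2023} T.~F. Varley \emph{et al.}, Partial entropy decomposition reveals higher-order information structures in human brain activity, Proc. Natl. Acad. Sci. USA \textbf{120}, e2300888120 (2023).
\bibitem{makkeh2025} A.~Makkeh, M.~Graetz, A.~C. Schneider, D.~A. Ehrlich, V.~Priesemann, and M.~Wibral, A general framework for interpretable neural learning based on local information-theoretic goal functions, Proc. Natl. Acad. Sci. USA \textbf{122}, e2408125122 (2025).
\bibitem{thakor2016} S.~Thakor, T.~Chan, and A.~Grant, Characterising probability distributions via entropies, arXiv:1602.03618.
\bibitem{zhang2025} J.~Zhang, Necessary and sufficient conditions for characterizing finite discrete distributions with generalized Shannon's entropy, arXiv:2511.02955.
\bibitem{lyu2026} A.~Lyu, A.~Clark, and N.~Raviv, Structural impossibility of antichain-lattice partial information decomposition, arXiv:2604.03869.
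\bibitem{ax1971} J.~Ax, On Schanuel's conjectures, Ann. of Math. \textbf{93}, 252 (1971).
\bibitem{hendrickson1992} B.~Hendrickson, Conditions for unique graph realizations, SIAM J. Comput. \textbf{21}, 65 (1992).
\bibitem{oeis} The On-Line Encyclopedia of Integer Sequences, entries A000372 and A006126.
\bibitem{wibral2017} M.~Wibral, V.~Priesemann, J.~W. Kay, J.~T. Lizier, and W.~A. Phillips, Partial information decomposition as a unified approach to the specification of neural goal functions, Brain Cogn. \textbf{112}, 25 (2017).
\bibitem{rado1942} R.~Rado, A theorem on independence relations, Quart. J. Math. \textbf{13}, 83 (1942).
\bibitem{lovasz1977} L.~Lov\'asz, Flats in matroids and geometric graphs, in \emph{Combinatorial Surveys} (Academic Press, London, 1977), pp.~45--86.
\bibitem{wilkie1996} A.~J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. \textbf{9}, 1051 (1996).
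\bibitem{dries1998} L.~van den Dries, \emph{Tame Topology and O-minimal Structures} (Cambridge University Press, Cambridge, 1998).
\bibitem{hansel1966} G.~Hansel, Sur le nombre des fonctions bool\'eennes monotones de $n$ variables, C. R. Acad. Sci. Paris \textbf{262}, 1088 (1966).
\end{thebibliography}

\end{document}
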